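# Additive complexity estimates for composite saddle-point problems with one low-dimensional group of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite problems $\min_x\max_y\{r(x)+F(x,y)-h(y)\}$ are studied in which $x$ has low dimension $n$, no smoothness in $x$ is assumed, and $F(x,\cdot)$ and $h$ are smooth with condition numbers $\kappa_F$ and $\kappa_h$. Known methods with optimally many cuts compute $\nabla h$ of order $n\sqrt{\kappa_h}$ or $n+\sqrt{n(\kappa_F+\kappa_h)}$ times, up to logarithmic factors. A deterministic method is constructed that needs only $O(\sqrt{\kappa_h}\ln\varepsilon^{-1})$ gradients of $h$, which is optimal, and $O((n+\sqrt{\kappa_h})\ln\varepsilon^{-1})$ subgradients with respect to $x$. The total number of oracle calls is reduced to $\widetilde O(n+\sqrt{\kappa_h}+\sqrt{n\kappa_F})$. The method makes its cuts in a space of affine minorants equipped with a Gaussian weight.

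Bibliography: 19 titles.

**Keywords:** saddle-point problem, composite optimization, oracle complexity separation, centre of gravity method, gradient sliding.

## § 1. Introduction

Saddle-point problems in which one player controls only a few variables appear in convex programming with few constraints and in robust learning. Their objective functions often consist of terms with very different evaluation costs, so the calls to each term should be counted separately.

We study the problem

$$\min_{x\in Q}\max_{y\in\mathbb R^m}\bigl\{\widehat S(x,y):=r(x)+F(x,y)-h(y)\bigr\},\tag{1.1}$$

where $Q\subset\mathbb R^n$ is a convex body and $m$ is arbitrary. Here $r$ is convex, $F$ is convex-concave, $\nabla_yF(x,\cdot)$ is $L_{yy}$-Lipschitz, and $h$ is $\mu$-strongly convex with $L_h$-Lipschitz gradient. Put $\kappa_F=L_{yy}/\mu$ and $\kappa_h=L_h/\mu$.

Alkousa, Gasnikov, Gladin, Kuruzov, Pasechnyuk and Stonyakin ([1], Theorem 2) applied Vaidya's method in $x$ and obtained each cut by an accelerated method in $y$. Related nested schemes can be found in [3] and [4]. The numbers of gradients of both $F$ and $h$ are then proportional to $n$.

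Fomin and Gasnikov ([2], Theorem 1) showed that short accelerated runs suffice. They replaced $n\sqrt\kappa$ by $n+\sqrt{n\kappa}$, where $\kappa=\kappa_F+\kappa_h$, and removed one logarithm. Their paper is the closest to the present one, but it treats $F-h$ as a single function.

Further gains are known under additional hypotheses. These include a controlled Lipschitz coupling together with strong convexity in $x$ ([2], Theorem 4), and an affine coupling whose whole Jacobian is available [5]. Separate estimates for the terms of a composite problem go back to gradient sliding [6], [7]. Its saddle-point versions [8], [9] require smoothness in both groups of variables.

The dimension can be removed from the number of calls of $\nabla h$ by one more level of nesting: run an accelerated method for $h$ and solve its proximal subproblems by the method of [2]. However, each of the other two oracles is then called at least of order $n\sqrt{\kappa_h}$ times. We replace this product by the sum $n+\sqrt{\kappa_h}$; see Table 1.

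**Table 1.** Numbers of oracle calls for problem (1.1), without logarithmic factors

| Method | $\nabla_xF,\ \nabla r$ | $\nabla_yF$ | $\nabla h$ |
|---|---|---|---|
| [1], Theorem 2 | $n$ | $n+n\sqrt{\kappa_F}$ | $n\sqrt{\kappa_h}$ |
| [2], Theorem 1 | $n$ | $n+\sqrt{n(\kappa_F+\kappa_h)}$ | $n+\sqrt{n(\kappa_F+\kappa_h)}$ |
| [2] inside an accelerated method for $h$ | $n\sqrt{\kappa_h}$ | $n\sqrt{\kappa_h}+\sqrt{n\kappa_F}$ | $\sqrt{\kappa_h}$ |
| **This paper**, $\kappa_h\le n^2$ | $n$ | $n+\sqrt{n\kappa_F}$ | $\sqrt{\kappa_h}$ |
| **This paper**, $\kappa_h>n^2$ | $\sqrt{\kappa_h}$ | $\sqrt{\kappa_h}+\sqrt{n\kappa_F}$ | $\sqrt{\kappa_h}$ |

In [1] and [2], every new query point $x$ starts a new accelerated run. We localize $x$ together with an affine minorant of $-r(x)-F(x,\cdot)$. Cuts in this larger space are valid whatever $h$ is, so they do not interrupt the accelerated process for $h$. The space has dimension $n+m+1$, but a Gaussian weight on the slopes makes it behave as if its dimension were $O(n+\sqrt{\kappa_h})$.

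Several ingredients are borrowed.

- Stages with a certified gap, in which each query gives either a cut or progress of another kind, are used in [2].
- Treating a subgradient as an additional unknown is characteristic of projective splitting [12], and our correction step is of the kind introduced in [13].
- The logarithm of a Laplace transform serves as a barrier in [14].
- The function $h$ is handled by sliding [6].

The main theorem and the method are presented in § 2. The proofs, and the known results on which they rest, are collected in § 3.

## § 2. Basic results

### 2.1. The class of problems and the main theorem

**2.1.1. Setting.** All norms are Euclidean. A convex function $\psi$ is *prox-friendly* if we can solve the problems

$$\min_y\{\langle c_1,y\rangle+\psi(y)+c_2\|y\|^2\},\qquad c_2>0.\tag{2.1}$$

**Assumption 1.** The set $Q\subset\mathbb R^n$ is convex and compact, with nonempty interior. The function $r$ is continuous and convex. The function $F$ is continuous, convex in $x$ and concave in $y$, and $\nabla_yF(x,\cdot)$ is $L_{yy}$-Lipschitz. Finally, $h=h_0+h_1$, where $h_0$ is $\mu$-strongly convex with $L_h$-Lipschitz gradient and $h_1\colon\mathbb R^m\to\mathbb R$ is a known convex prox-friendly function.

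This covers both cases of Theorem 2 in [1]. For smooth $h$ take $h_1=0$. For prox-friendly $h$ take $h_0=\frac\mu2\|y\|^2$, so that $\kappa_h=1$. Only values $c_2\ge\mu$ occur below, so (2.1) for $h_1$ is then a problem of the same form for $h$.

There are three oracles:

- the *$x$-oracle* returns the value of $r+F$ and a subgradient in $x$ at a point of $\operatorname{int}Q\times\mathbb R^m$;
- the *$y$-oracle* returns $\nabla_yF$ or solves (2.1) for $h_1$;
- the *$h$-oracle* returns $h_0$ and $\nabla h_0$.

As in [2] and [10], other computations, including those of centres of gravity, are not counted.

Let $g(x)=\max_y\widehat S(x,y)$. We are given a point $y_0$ and a number $B$ with

$$\max_{x\in Q}g(x)-\min_{x\in Q}\widehat S(x,y_0)\le B.\tag{2.2}$$

**Definition 1.** A pair $(\widetilde x,\widetilde y)$ is an *$\varepsilon$-solution* of (1.1) if $g(\widetilde x)-\min_Qg\le\varepsilon$ and $g(\widetilde x)-\widehat S(\widetilde x,\widetilde y)\le\varepsilon$.

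It is convenient to change signs. Put

$$f(x,y)=h_1(y)-r(x)-F(x,y),\qquad \mathcal L=f+h_0=-\widehat S,\qquad \varphi(x)=\min_y\mathcal L(x,y)=-g(x).$$

Let $y(x)$ be the minimizer here and let $\varphi_*=\max_Q\varphi$. By the minimax theorem there is a saddle point $(x_*,y_*)$. Since $\mathcal L(x,y_*)\le\varphi_*$, strong convexity and (2.2) give

$$\frac\mu2\|y(x)-y_*\|^2\le\varphi_*-\varphi(x),\qquad \frac\mu2\|y(x)-y_0\|^2\le B\qquad(x\in Q).\tag{2.3}$$

**Remark 1.** By (2.3), an $\varepsilon$-solution satisfies $\|\widetilde y-y_*\|\le\sqrt{8\varepsilon/\mu}$. If $r$ is $\mu_x$-strongly convex, as in [1], then also $\|\widetilde x-x_*\|\le\sqrt{2\varepsilon/\mu_x}$. Hence passing to accuracy in the argument affects only the expressions under the logarithms.

**2.1.2. Complexity estimates.** Let $0<\varepsilon\le B$, $\Lambda=1+\ln(B/\varepsilon)$ and $\Lambda_1=\Lambda+\ln\kappa_h$. All constants in $O(\cdot)$ are absolute.

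**Theorem 1.** *Under Assumption 1, an $\varepsilon$-solution of (1.1) can be found by a deterministic method within each of the following sets of bounds.*

1) *For all values of the parameters,*

$$O(\sqrt{\kappa_h}\,\Lambda),\qquad O\bigl((n+\sqrt{\kappa_h})\Lambda\bigr),\qquad O\Bigl(\Bigl(n+\sqrt{\kappa_h}+\sqrt{(n+\sqrt{\kappa_h})\kappa_F}\Bigr)\Lambda\Bigr)$$

*calls of the $h$-, $x$- and $y$-oracle, respectively. For $\kappa_h\le n^2$ these bounds are $O(\sqrt{\kappa_h}\Lambda)$, $O(n\Lambda)$ and $O((n+\sqrt{n\kappa_F})\Lambda)$.*

2) *For $\kappa_h>n^2$: $O(\sqrt{\kappa_h}\Lambda_1^2)$ calls of the $h$- and $x$-oracles and $O((\sqrt{\kappa_h}+\sqrt{n\kappa_F})\Lambda_1^2)$ calls of the $y$-oracle.*

3) *For $\kappa_h>n^2$ and $h_1=0$: $O(\sqrt{n\kappa_h}\Lambda)$, $O(n\Lambda)$ and $O((n+\sqrt{n\kappa_F})\Lambda)$ calls of the $h$-, $x$- and $y$-oracle, respectively.*

Parts 1 and 2 are the main result. Part 3 is meant for the case when the $x$-oracle is the most expensive one. Together with part 1, it shows that for all parameter values both gradient counts in [1] can be reduced without increasing the number of cuts.

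**Remark 2 (optimality).** For $F=0$ the problem splits into two minimization problems. The classical lower bounds [10] then require $\Omega(\sqrt{\kappa_h}\Lambda)$ calls of the $h$-oracle and $\Omega(n\Lambda)$ calls of the $x$-oracle, for $\kappa_h\ge2$, small $\varepsilon$ and large $m$. Thus the first bound in part 1 is optimal, and so is the second when $\kappa_h\le n^2$.

The total number of calls in part 1 is optimal whenever $\kappa_F=O(n+\sqrt{\kappa_h})$, in particular for every bilinear $F$. Up to logarithms, parts 1 and 2 give an optimal total whenever $\kappa_F=O(n+\kappa_h/n)$.

### 2.2. Inexact proximal steps in the high-dimensional variable

**Definition 2.** Let $\psi$ be convex, $\lambda>0$ and $\theta\in(0,1]$. A pair $(u,u')$ is a *$(\lambda,\theta)$-step* for $\psi$ with centre $z$ if

$$\psi(u)+\theta\lambda\|u-z\|^2+\lambda\|w-u'\|^2\le\psi(w)+\lambda\|w-z\|^2\qquad\forall\,w\in\mathbb R^m.\tag{2.4}$$

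Taking $u=u'$ to be the minimizer of the right-hand side gives a $(\lambda,1)$-step. The next lemma is a variant of the method of similar triangles [11] with accelerated sliding [7]. A two-point inequality of the same type is used in [2].

**Lemma 1.** *Let $\psi=\psi_1+\psi_2+\psi_3$ be a sum of convex functions, where $\nabla\psi_1$ and $\nabla\psi_2$ are Lipschitz with constants $L_1\le L_2$ and $\psi_3$ is prox-friendly. Then a $(\lambda,1/4)$-step for $\psi$ can be found using $O(1+\sqrt{L_i/\lambda})$ gradients of $\psi_i$, $i=1,2$, and $O(1+\sqrt{L_2/\lambda})$ problems (2.1) for $\psi_3$, all with $c_2\ge\lambda/64$.*

### 2.3. A cutting plane method in the space of affine minorants

**2.3.1. Certificates.** The method works in stages, each of which improves the following object.

**Definition 3.** A *certificate* is a tuple $(K,\widehat x,\widehat y,U,\Delta)$, where $K\subseteq Q$ is a convex body, $\widehat x\in Q$, $\widehat y\in\mathbb R^m$ and $\Delta>0$, such that

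$$\mathcal L(\cdot,\widehat y)\le U\ \text{ on }K,\qquad \varphi(\widehat x)\ge U-\Delta,\qquad \varphi\le U-\Delta\ \text{ on }Q\setminus K.$$

Fix a certificate and an absolute integer constant $C_0\ge512$, which is chosen in § 3.5. Put

$$k=\lceil\sqrt{\kappa_h}\,\rceil,\qquad M=C_0k\lceil n/k\rceil,\qquad \tau=\frac\Delta M,\qquad\lambda=\frac{\mu M}8,\qquad\sigma^2=\tau L_h.$$

Then $k$ divides $M$, and $C_0\max\{n,k\}\le M\le C_0(n+k)$.

**2.3.2. The model.** A *cut* is a triple $(u_j,z_j,c_j)$, where $u_j,z_j\in\mathbb R^m$ and $c_j$ is an affine function with $c_j\ge f(\cdot,u_j)$ on $K$. Every stage starts with the single cut $u_0=z_0=\widehat y$, $c_0\equiv U-h_0(\widehat y)$. A list of cuts defines the convex set

$$\mathcal C=\Bigl\{(x,p,t)\in K\times\mathbb R^m\times\mathbb R:\ t+\langle p,u_j\rangle\le c_j(x)+\frac\lambda4\|u_j-z_j\|^2\ \ \forall j\Bigr\}.$$

Let $\mathcal N$ be the Gaussian measure with mean $-\nabla h_0(\widehat y)$ and covariance $\sigma^2I$. Put

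$$\Psi(y)=\tau\ln\int_{\mathcal C}e^{(t+\langle p,y\rangle)/\tau}\,\frac{dx}{\operatorname{vol}K}\,\mathcal N(dp)\,\frac{dt}\tau .$$

Let $P_y$ be the probability measure on $\mathcal C$ obtained by normalizing this integrand. It has a log-concave density. Integration in $t$ gives

$$\Psi(y)=\tau\ln\mathbb E\,e^{V_y(x,p)/\tau},\qquad V_y(x,p)=\min_j\Bigl\{c_j(x)+\frac\lambda4\|u_j-z_j\|^2+\langle p,y-u_j\rangle\Bigr\},\tag{2.5}$$

where $x$ is uniform on $K$ and $p\sim\mathcal N$ is independent of $x$. The function $\Psi$ is an explicit surrogate for $\max_{x\in K}f(x,\cdot)$.

**Lemma 2.** *The function $\Psi$ is convex and smooth. Let $(\bar x,\bar p,\bar t)$ be the centre of gravity of $P_{y^+}$. Then $\bar x\in\operatorname{int}K$, $\nabla\Psi(y^+)=\bar p$ and $\Psi(y^+)\le\bar t+\langle\bar p,y^+\rangle+\tau$.*

*Suppose also that*

$$D(y,y^+):=\Psi(y)-\Psi(y^+)-\langle\nabla\Psi(y^+),y-y^+\rangle\le\frac\tau{50},$$

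*and that a cut is added whose inequality is violated or tight at $(\bar x,\bar p,\bar t)$. Then $\Psi(y)$ decreases by at least $\tau/4$.*

The next lemma is the reason why $m$ does not enter the estimates. It is proved by the chaining argument behind Talagrand's small ball estimate; see [15].

**Lemma 3.** *Let $Z\subset\mathbb R^m$ be a polygonal line of length $T$, let $d_1,\dots,d_N\in\mathbb R^m$, and let $\beta,\eta>0$. There is a closed set $\mathcal E=-\mathcal E$ such that every $\xi\in\mathcal E$ satisfies*

$$|\langle\xi,z-z'\rangle|\le12\eta\quad(z,z'\in\operatorname{conv}Z),\qquad|\langle\xi,d_j\rangle|\le\beta\|d_j\|^2+\eta\quad(1\le j\le N).$$

*Moreover, for a centred Gaussian vector $\xi$ with covariance $\sigma^2I$ and an absolute constant $C$,*

$$-\ln\mathbb P(\xi\in\mathcal E)\le C\Bigl(\frac{\sigma T}\eta+\frac{N\sigma^4}{\beta^2\eta^2}\Bigr).$$

**2.3.3. One stage of the method.** At the end of a stage, the final point $y$ and the final list of cuts are used as follows. For a probability vector $\omega$ indexed by the cuts, put $u_\omega=\sum_j\omega_ju_j$ and

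$$\chi(x,\omega)=h_0(y)+\sum_j\omega_jc_j(x)+\langle\nabla h_0(\widehat y),u_\omega-y\rangle+\frac{L_h}2\|u_\omega-y\|^2,\qquad\chi(x)=\min_\omega\chi(x,\omega).$$

**Algorithm 1** (one stage).

**Require:** a certificate $(K,\widehat x,\widehat y,U,\Delta)$.

Set $A:=1$, $\Gamma:=0$ and $y:=z:=v:=\widehat y$. While $A<11$ and $\Gamma<11\Delta$, perform an *iteration*, which consists of items 1–4.

1. At the first iteration, and whenever $A$ has just reached a multiple of $1/k$, open a new *block*. Unless it is the first block, set $v:=k\sum az^+$, where the sum is over the accepted iterations of the previous block. Call the $h$-oracle at $y^\sharp=(Ay+v/k)/(A+1/k)$ and set
$$q(w):=h_0(y^\sharp)+\langle\nabla h_0(y^\sharp),w-y^\sharp\rangle+\frac{k\mu}2\|w-v\|^2.$$

2. Let $\bar a\in(0,1/M]$ be the distance from $A$ to the next multiple of $1/M$. For $a\in[0,\bar a]$ define
$$z^+=\arg\min_w\Bigl\{(A+a)\Psi\Bigl(\frac{Ay+aw}{A+a}\Bigr)+aq(w)+\frac\mu2\|w-z\|^2\Bigr\},\qquad y^+=\frac{Ay+az^+}{A+a}.$$
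Take $a=\bar a$ if this gives $D(y,y^+)\le\tau/50$. Otherwise take the least $a$ with $D(y,y^+)=\tau/50$.

3. Let $(\bar x,\bar p,\bar t)$ be the centre of gravity of $P_{y^+}$, and let $l(w)=\bar t+\langle\bar p,w\rangle$. Find a $(\lambda,1/4)$-step $(u,u')$ for $f(\bar x,\cdot)-l$ with centre $z$. Use the $x$-oracle to obtain $f(\bar x,u)$ and a supergradient $s$ of $f(\cdot,u)$ at $\bar x$.

4. If $f(\bar x,u)+\frac\lambda4\|u-z\|^2\le l(u)$, add the cut $\bigl(u,\ z,\ f(\bar x,u)+\langle s,\cdot-\bar x\rangle\bigr)$ and increase $\Gamma$ by $\tau/4$.

   Otherwise the iteration is *accepted*. Put $e=2\lambda(z-u')$ and $z'=z^+-ae/\mu$, increase $\Gamma$ by
$$D(y,y^+)+\frac\mu4\bigl(\|z^+-z\|^2+\|z'-z^+\|^2\bigr),$$
and set $(A,y,z):=(A+a,y^+,z')$.

After the loop put $\Theta=h_0(y)+\Psi(y)$. Let $x^\circ$ be the average of the accepted points $\bar x$ with weights $a$, or any point of $K$ if none was accepted. Apply the first rule whose condition holds.

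- (a) If $\Theta\ge U-\Delta/2$, replace $(\widehat x,\Delta)$ by $(x^\circ,3\Delta/4)$.
- (b) If $\max_K\chi(\cdot,\omega)\le U-\Delta/8$ for some $\omega$, replace $(\widehat y,U,\Delta)$ by $\bigl((\widehat y+u_\omega)/2,\ U-\Delta/16,\ 15\Delta/16\bigr)$.
- (c) Otherwise replace $K$ by $K'=\{x\in K:\chi(x)\ge U-2\Delta\}$.

**Ensure:** the resulting tuple.

Item 2 requires no oracle calls. It is well defined and gives $a>0$, because $z^+$ depends continuously on $a$ by strong convexity, and $D(y,y^+)=0$ for $a=0$.

**Lemma 4.** *Algorithm 1 makes $N\le560M$ iterations. At the end of the loop,*

$$A\Theta+\Gamma\le U+\mu\|w-\widehat y\|^2+(A-1)\bigl(\mathcal L(x^\circ,w)+\tau\bigr)\qquad\forall\,w\in\mathbb R^m.\tag{2.6}$$

**Theorem 2.** *If $C_0$ is sufficiently large, then Algorithm 1 returns a certificate. Either it keeps $K$ and multiplies $\Delta$ by at most $15/16$, or it keeps $\Delta$ and multiplies $\operatorname{vol}K$ by at most $e^{-n}$. It uses at most $10k+2$ calls of the $h$-oracle, $560M$ calls of the $x$-oracle and $560M$ steps in the sense of Definition 2.*

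**Remark 3.** The smoothness of $F$ is used only to find these steps. If $f(x,\cdot)$ is prox-friendly, then Theorem 2 applies to a coupling that is nonsmooth in both variables.

### 2.4. Derivation of the complexity estimates

We deduce parts 1 and 3 of Theorem 1 here. Part 2 is proved in § 3.6.

Take $x_0\in\operatorname{int}Q$. By (2.2), $(Q,x_0,y_0,\mathcal L(x_0,y_0)+B,2B)$ is a certificate. Repeat Algorithm 1 until

$$\Delta\le\varepsilon\qquad\text{or}\qquad\operatorname{vol}K<(\varepsilon/B)^n\operatorname{vol}Q.$$

By Theorem 2 this takes $O(\Lambda)$ stages.

In the first case $\varphi_*\le U\le\varphi(\widehat x)+\varepsilon$. In the second case the set $(1-\varepsilon/B)x_*+(\varepsilon/B)Q$ contains a point $x\notin K$. The function $\varphi$ is concave and varies by at most $B$, so

$$\varphi_*-\varepsilon\le\varphi(x)\le U-\Delta\le\varphi(\widehat x).$$

In both cases we can take $\widetilde x=\widehat x$.

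To find $\widetilde y$, make successive $(64\mu,1/4)$-steps for $\psi=\mathcal L(\widetilde x,\cdot)$, starting from $z=y_0$ and using $u'$ as the next centre. For $w=y(\widetilde x)$, strong convexity gives

$$\psi(u)-\psi(w)+16\mu\|u-z\|^2\ge\frac\mu4\|w-z\|^2.$$

Hence (2.4) implies $\|w-u'\|^2\le\frac{255}{256}\|w-z\|^2$ and $\psi(u)-\psi(w)\le64\mu\|w-z\|^2$. By (2.3), after $O(\Lambda)$ steps we can take $\widetilde y=u$. By Lemma 1, their cost lies within each set of bounds in Theorem 1.

Again by Lemma 1, a step in Algorithm 1 costs $O(1+\sqrt{\kappa_F/M})$ calls of the $y$-oracle. A stage therefore costs $O(M+\sqrt{M\kappa_F})$ such calls. Since $M=O(n+\sqrt{\kappa_h})$, part 1 follows.

For part 3, move the convex function $h_0-\frac\mu2\|\cdot\|^2$ from $h_0$ to $f$. Then $k=1$ and $M=C_0n$. By Lemma 1, an iteration costs $O(1+\sqrt{\kappa_F/n})$ calls of the $y$-oracle and $O(1+\sqrt{\kappa_h/n})$ calls of the original $h$-oracle. There are $O(n\Lambda)$ iterations in all, which proves part 3.

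## § 3. Proofs and used results

### 3.1. Proof of Lemma 1

We first describe a reduction. Let $\psi=\psi'+\psi''$, where both terms are convex and $\nabla\psi'$ is $L$-Lipschitz, and let $\theta\in(0,1]$. Put

$$J=\max\Bigl\{1,\Bigl\lceil2\sqrt{L/(\theta\lambda)}\Bigr\rceil\Bigr\},\quad A_i=\frac{2i^2}{\lambda J^2},\quad a_i=A_i-A_{i-1},\quad\gamma_i=1+\frac{\lambda A_i}2 .$$

Then $a_i^2/A_i\le8/(\lambda J^2)$, and so $La_i^2/(2A_i)\le\theta$.

Start with $u_0=v_0=z$. For $i=1,\dots,J$ let $l_i$ be the linearization of $\psi'$ at $(A_{i-1}u_{i-1}+a_iv_{i-1})/A_i$, and put

$$\vartheta_i(t)=a_il_i(t)+A_i\psi''\Bigl(\frac{A_{i-1}u_{i-1}+a_it}{A_i}\Bigr),\qquad q_i(t)=\frac{\lambda a_i}2\|t-z\|^2+\gamma_{i-1}\|t-v_{i-1}\|^2.$$

We have $q_i(t)=q_i(b_i)+\gamma_i\|t-b_i\|^2$, where $b_i$ minimizes $q_i$. Let $(t_i,v_i)$ be a $(\gamma_i,\theta)$-step for $\vartheta_i$ with centre $b_i$, and let $u_i=(A_{i-1}u_{i-1}+a_it_i)/A_i$. Since $q_i(b_i)\ge0$,

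$$\vartheta_i(t_i)+\theta q_i(t_i)+\gamma_i\|w-v_i\|^2\le\vartheta_i(w)+q_i(w).$$

Smoothness and convexity give

$$A_i\psi(u_i)\le A_{i-1}\psi'(u_{i-1})+\vartheta_i(t_i)+\theta\|t_i-v_{i-1}\|^2,\qquad\vartheta_i(w)\le a_i\psi(w)+A_{i-1}\psi''(u_{i-1}).$$

As $\gamma_{i-1}\ge1$, these three inequalities imply

$$A_i\psi(u_i)+\frac{\theta\lambda a_i}2\|t_i-z\|^2+\gamma_i\|w-v_i\|^2\le A_{i-1}\psi(u_{i-1})+\gamma_{i-1}\|w-v_{i-1}\|^2+a_i\Bigl(\psi(w)+\frac\lambda2\|w-z\|^2\Bigr).$$

Sum over $i$, apply Jensen's inequality to $u_J=\sum_ia_it_i/A_J$, and use $A_J=2/\lambda$ and $\gamma_J=2$. It follows that $(u_J,v_J)$ is a $(\lambda,\theta/2)$-step for $\psi$.

Apply this reduction with $\psi'=\psi_1$, $\psi''=\psi_2+\psi_3$ and $\theta=1/2$. Each $\vartheta_i$ is the sum of a prox-friendly function and a convex function with $8L_2/(\lambda J^2)$-Lipschitz gradient. A second application, with $\theta=1$ and exact proximal points, yields the required $(\gamma_i,1/2)$-step after $O(1+\sqrt{L_2/\lambda}/J)$ iterations. Multiplying by $J$ gives the stated counts.

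In the original variable, each reduction multiplies the coefficient of the quadratic term by at least $1/8$, because $\gamma_iA_i/a_i^2\ge\lambda/8$. Hence $c_2\ge\lambda/64$. ∎

### 3.2. Proof of Lemma 2

Up to scaling, $\Psi$ is the logarithm of an everywhere finite Laplace transform. It is therefore convex and smooth, with $\nabla\Psi(y^+)=\bar p$. The $x$-marginal of $P_{y^+}$ has a density on $K$, so $\bar x\in\operatorname{int}K$.

The $(x,p)$-marginal of $P_{y^+}$ has density $e^{(V_{y^+}-\Psi(y^+))/\tau}$ with respect to the probability measure in (2.5). Relative entropy is nonnegative, so the mean of $V_{y^+}$ under $P_{y^+}$ is at least $\Psi(y^+)$. Given $(x,p)$, the variable $V_{y^+}-t-\langle p,y^+\rangle$ is exponential with mean $\tau$. Hence $\Psi(y^+)\le\bar t+\langle\bar p,y^+\rangle+\tau$.

Next,

$$\tau\ln\frac{dP_{y^+}}{dP_y}=\langle p,y^+-y\rangle+\Psi(y)-\Psi(y^+).$$

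Thus the relative entropy of $P_{y^+}$ with respect to $P_y$ is $D(y,y^+)/\tau\le1/50$. By Pinsker's inequality, the two measures differ by at most $1/10$ on any set.

By Theorem 3, the half-space removed by the new cut has $P_{y^+}$-measure at least $1/e$. Its $P_y$-measure is therefore at least $1/e-1/10>1/4$, and $\Psi(y)$ decreases by at least $\tau\ln(4/3)\ge\tau/4$. ∎

### 3.3. Proof of Lemma 3

Let $\zeta(s)=-\ln\mathbb P(|X|\le s)$, where $X$ is standard normal. This function is decreasing, and

$$\zeta(s)\le C'\min\{s^{-4},s^{-1/2}\}\qquad(s>0)$$

with an absolute constant $C'$.

Parametrize $Z$ by arc length as $c(t)$, $t\in[0,T]$, and put $b_i=2^i\eta/\sigma$ for $i\in\mathbb Z$. For integers $1\le j\le T/b_i$ let $d_{ij}=c(jb_i)-c((j-1)b_i)$. Define $\mathcal E$ by the conditions

$$|\langle\xi,d_{ij}\rangle|\le2^{-|i|/2}\eta\quad\text{for all }i,j,\qquad|\langle\xi,d_j\rangle|\le\beta\|d_j\|^2+\eta\quad\text{for }1\le j\le N.$$

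For $t\in[0,T]$ put $t_i=b_i\lfloor t/b_i\rfloor$. Then $c(t)-c(0)=\sum_{i\in\mathbb Z}(c(t_i)-c(t_{i+1}))$, and the $i$th term is zero or one of the $d_{ij}$. On $\mathcal E$ we therefore have

$$|\langle\xi,c(t)-c(0)\rangle|\le\eta\sum_i2^{-|i|/2}<6\eta.$$

This gives the required bound on $\operatorname{conv}Z$.

We have $\sigma\|d_{ij}\|\le2^i\eta$ and $\beta\|d_j\|^2+\eta\ge2\sqrt{\beta\eta}\,\|d_j\|$. By Theorem 4,

$$-\ln\mathbb P(\xi\in\mathcal E)\le\frac{\sigma T}\eta\sum_{i\in\mathbb Z}2^{-i}\zeta\bigl(2^{-|i|/2-i}\bigr)+N\zeta\Bigl(\frac{2\sqrt{\beta\eta}}\sigma\Bigr).$$

The terms of the series are at most $C'2^{-|i|}$ for $i\le0$ and at most $C'2^{-i/4}$ for $i>0$. The last summand is at most $C'N\sigma^4/(\beta\eta)^2$. ∎

### 3.4. Proof of Lemma 4

At most $10M$ iterations are accepted with $a=\bar a$. Every other iteration increases $\Gamma$ by at least $\tau/50$, and the loop stops once $\Gamma\ge11M\tau$. Hence $N\le560M$.

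To prove (2.6) we add three estimates. All sums below are over accepted iterations.

*The model.* At an accepted iteration $A(y^+-y)=a(z^+-y^+)$. The definition of $D$ gives

$$A\Psi(y^+)=A\Psi(y)+a\langle\bar p,z^+-y^+\rangle-AD(y,y^+).$$

Adding the inequality $a\Psi(y^+)\le a(l(y^+)+\tau)$ from Lemma 2 and using $A\ge1$, we obtain

$$(A+a)\Psi(y^+)\le A\Psi(y)+a\bigl(l(z^+)+\tau\bigr)-D(y,y^+).$$

At any other iteration, the test in item 4 says that the new inequality is violated or tight at $(\bar x,\bar p,\bar t)$. By Lemma 2, $A\Psi(y)$ then decreases by at least $\tau/4$. Initially $\Psi(\widehat y)=U-h_0(\widehat y)$. If $N_c$ cuts are added, then at the end

$$A\Psi(y)+\frac{\tau N_c}4+\sum D(y,y^+)\le U-h_0(\widehat y)+\sum a\bigl(l(z^+)+\tau\bigr).\tag{3.1}$$

*The function $h_0$.* Consider a block that starts with the values $A',y'$. Let $\alpha/k$ be the total weight of its accepted iterations, so that $\alpha=1$ except possibly in the last block. We may assume $\alpha>0$. Let $\bar z$ be the weighted average of the accepted points $z^+$ in the block, and put $y''=(A'y'+\bar z/k)/(A'+1/k)$.

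We have $y''-y^\sharp=(\bar z-v)/(kA'+1)$ and $L_h\le k^2\mu$. Smoothness and convexity of $h_0$ give

$$\Bigl(A'+\frac1k\Bigr)h_0(y'')\le A'h_0(y')+\frac1kq(\bar z).$$

At the end of the block, $A=A'+\alpha/k$ and $Ay=(1-\alpha)A'y'+\alpha(A'+1/k)y''$. By convexity,

$$Ah_0(y)\le A'h_0(y')+\frac\alpha kq(\bar z).$$

Applying Jensen's inequality to $q$ and summing over the blocks, we get

$$Ah_0(y)\le h_0(\widehat y)+\sum aq(z^+).\tag{3.2}$$

*The proximal sequence.* Consider an accepted iteration. Since $\nabla\Psi(y^+)=\bar p$, the point $z^+$ also minimizes the quadratic $a(l+q)+\frac\mu2\|\cdot-z\|^2$. Therefore

$$a(l+q)(z^+)+\frac\mu2\|z^+-z\|^2+\frac{\mu(1+ak)}2\|w-z^+\|^2=a(l+q)(w)+\frac\mu2\|w-z\|^2.\tag{3.3}$$

The test in item 4 has failed, so (2.4) yields

$$l(w)\le f(\bar x,w)-\langle e,w-z\rangle-\frac{\|e\|^2}{4\lambda}.$$

From $ae=\mu(z^+-z')$, $a\le1/M$ and $\lambda=\mu M/8$ we obtain

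$$-a\langle e,w-z^+\rangle=\frac\mu2\bigl(\|w-z^+\|^2-\|w-z'\|^2+\|z'-z^+\|^2\bigr),$$

$$-a\langle e,z^+-z\rangle\le\frac\mu4\|z^+-z\|^2+\mu\|z'-z^+\|^2,\qquad\frac{a\|e\|^2}{4\lambda}\ge2\mu\|z'-z^+\|^2.$$

Substitute these relations and $q(w)\le h_0(w)+\frac{k\mu}2\|w-v\|^2$ into (3.3). This gives

$$\begin{aligned}a(l+q)(z^+)&+\frac\mu4\bigl(\|z^+-z\|^2+\|z'-z^+\|^2\bigr)\\&\le a\mathcal L(\bar x,w)+\frac\mu2\bigl(\|w-z\|^2-\|w-z'\|^2\bigr)+\frac{ak\mu}2\bigl(\|w-v\|^2-\|w-z^+\|^2\bigr).\end{aligned}\tag{3.4}$$

The second terms on the right telescope, and their sum is at most $\frac\mu2\|w-\widehat y\|^2$.

Over a complete block, the third terms sum to at most $\frac\mu2(\|w-v\|^2-\|w-\bar z\|^2)$, and $\bar z$ is the next value of $v$. Over an incomplete last block they sum to at most $\frac\mu2\|w-v\|^2$. Their total is thus also at most $\frac\mu2\|w-\widehat y\|^2$.

Finally, $\sum a\mathcal L(\bar x,w)\le(A-1)\mathcal L(x^\circ,w)$ by concavity. Adding (3.1), (3.2) and all the inequalities (3.4) gives (2.6). ∎

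### 3.5. Proof of Theorem 2

The bounds on the numbers of calls follow from Lemma 4 and the fact that there are at most $10k$ blocks.

Put $G=U-\Theta$. Since $x^\circ\in K$, inequality (2.6) with $w=\widehat y$ gives

$$0\le\Gamma\le A(G+\tau)\le11(G+\tau).\tag{3.5}$$

*Rule* (a). Here $G\le\Delta/2$, so $\Gamma<11\Delta$ and the loop has ended with $A=11$. Put $d=U-\varphi(x^\circ)$ and $w=y(x^\circ)$. Strong convexity gives

$$\mu\|w-\widehat y\|^2\le2\bigl(\mathcal L(x^\circ,\widehat y)-\varphi(x^\circ)\bigr)\le2d.$$

By (2.6), $11(U-\Delta/2)\le U+2d+10(U-d+\tau)$. Hence $8d\le\frac{11}2\Delta+10\tau\le6\Delta$, that is, $\varphi(x^\circ)\ge U-3\Delta/4$. The new tuple is a certificate.

From now on $G>\Delta/2$. We need two properties of $\chi$.

*First property.* For all $x\in K$ and all $\omega$,

$$\varphi(x)\le\mathcal L\Bigl(x,\frac{\widehat y+u_\omega}2\Bigr)\le\frac{U+\chi(x,\omega)}2.\tag{3.6}$$

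Indeed, let $b=(\widehat y+u_\omega)/2$. By convexity, $2f(x,b)\le f(x,\widehat y)+\sum_j\omega_jc_j(x)$. The point $b$ is also the midpoint of $y$ and $\widehat y+u_\omega-y$, so

$$2h_0(b)\le h_0(y)+h_0(\widehat y)+\langle\nabla h_0(\widehat y),u_\omega-y\rangle+\frac{L_h}2\|u_\omega-y\|^2.$$

Adding these inequalities and using $\mathcal L(x,\widehat y)\le U$ proves (3.6).

*Second property.* We claim that

$$\tau\ln\int_Ke^{\chi(x)/\tau}\frac{dx}{\operatorname{vol}K}\le U-\frac{3\Delta}8.\tag{3.7}$$

Let $Z$ be the polygonal line that starts at $\widehat y$ and passes in order through the points $z^+,z'$ of the accepted iterations. It contains all the centres $z_j$, and $y\in\operatorname{conv}Z$. It has at most $2N$ segments, whose squared lengths sum to at most $4\Gamma/\mu$. Its length $T$ therefore satisfies $T^2\le8N\Gamma/\mu$.

Since $\Delta<2G$, we have $\tau\le2G/M$ and $\tau N\le1120G$. By (3.5), $\Gamma\le12G$. Consequently,

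$$\sigma^2T^2\le8\kappa_h\,\tau N\,\Gamma\le(328\,kG)^2.$$

Apply Lemma 3 with $d_j=u_j-z_j$, $\beta=\lambda/4$ and $\eta=G/100$. As $k/M\le1/C_0$,

$$\frac{\tau\sigma T}\eta\le\frac{65600\,G}{C_0},\qquad\frac{\sigma^2}{\beta\eta}=\frac{3200\,\tau\kappa_h}{MG}\le\frac{6400}{C_0^2}.$$

Thus $-\tau\ln\mathbb P(\xi\in\mathcal E)\le C''G/C_0$ with an absolute constant $C''$. We fix $C_0$ so large that

$$13\eta-\tau\ln\mathbb P(\xi\in\mathcal E)\le G/4.\tag{3.8}$$

Fix $x\in K$. We have

$$\frac{L_h}2\|y-u_\omega\|^2=\max_b\Bigl\{\langle b,y-u_\omega\rangle-\frac{\|b\|^2}{2L_h}\Bigr\}.$$

By the minimax theorem there is a vector $b$ such that, with $p=b-\nabla h_0(\widehat y)$,

$$\chi(x)-h_0(y)=\min_j\{c_j(x)+\langle p,y-u_j\rangle\}-\frac{\|b\|^2}{2L_h}.$$

For $\xi\in\mathcal E$ and every $j$,

$$\langle\xi,y-u_j\rangle=\langle\xi,y-z_j\rangle-\langle\xi,d_j\rangle\ge-13\eta-\frac\lambda4\|u_j-z_j\|^2.$$

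Hence

$$V_y(x,p+\xi)\ge\chi(x)-h_0(y)+\frac{\|b\|^2}{2L_h}-13\eta\qquad(\xi\in\mathcal E).$$

By the symmetry of $\mathcal E$,

$$\mathcal N(p+\mathcal E)=e^{-\|b\|^2/(2\sigma^2)}\,\mathbb E\Bigl[\mathbf 1_{\mathcal E}(\xi)\cosh\frac{\langle b,\xi\rangle}{\sigma^2}\Bigr]\ge e^{-\|b\|^2/(2\tau L_h)}\,\mathbb P(\xi\in\mathcal E).$$

The terms with $\|b\|^2$ cancel, and (3.8) gives

$$\int e^{V_y(x,\cdot)/\tau}\,d\mathcal N\ge e^{(\chi(x)-h_0(y)-G/4)/\tau}.$$

Average over $x\in K$ and use (2.5). The left-hand side of (3.7) is at most $\Theta+G/4=U-3G/4$, which proves (3.7).

*Rule* (b). By (3.6), the new point $\widehat y$ satisfies $\mathcal L(\cdot,\widehat y)\le U-\Delta/16$ on $K$. The difference $U-\Delta$ does not change, so the new tuple is a certificate.

*Rule* (c). The function $\chi(x,\omega)$ is affine in $x$ and convex in $\omega$. Since rule (b) does not apply, the minimax theorem gives a point $x'\in K$ with $\chi(x')>U-\Delta/8$. The function $\chi(x)$ is concave and continuous, so $K'$ is a convex body. By (3.6), $\varphi<U-\Delta$ on $K\setminus K'$. Hence the new tuple is a certificate.

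By concavity, $\chi\ge U-\Delta/4$ on the subset $\frac{14}{15}x'+\frac1{15}K'$ of $K$. Now (3.7) implies

$$\frac{\operatorname{vol}K'}{\operatorname{vol}K}\le15^ne^{-\Delta/(8\tau)}=15^ne^{-M/8}\le e^{-n},$$

because $M\ge32n$. ∎

### 3.6. Proof of Theorem 1, part 2

We use an outer accelerated proximal scheme, as in [16]. Put $\nu=L_h/n^2$ and $\rho=\nu/\mu=\kappa_h/n^2>1$. Let

$$\Phi(c)=\min_y\Bigl\{\max_{x\in Q}\mathcal L(x,y)+\frac\nu2\|y-c\|^2\Bigr\},$$

and let $\pi(c)$ be the minimizer. This Moreau envelope has the $\nu$-Lipschitz gradient $\nu(c-\pi(c))$ and is strongly convex with constant $\mu\nu/(\mu+\nu)\ge\mu/2$. Its minimum is $\Phi(y_*)=\varphi_*$, and $\Phi(y_0)-\varphi_*\le B$.

The *auxiliary problem with centre $c$* is (1.1) with $h_0$ replaced by $h_0+\frac\nu2\|\cdot-c\|^2$. Its condition numbers are at most $n^2+1$ and $\kappa_F/\rho$. It satisfies (2.2) with $B_c=B+\frac\nu2\|y_0-c\|^2$, and the $y$-component of its saddle point is $\pi(c)$.

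We solve it by part 1 with accuracy $\varepsilon'=10^{-5}\varepsilon/\rho^4$. By Remark 1, this yields $\nabla\Phi(c)$ with an error of norm at most $\sqrt{8\nu\varepsilon'}$.

Apply the method of Theorem 5 to $\Phi$, starting from $y_0$. Its iterates $w_i$ satisfy

$$\frac{\sqrt\mu}2\|w_i-y_*\|\le\sqrt{\Phi(w_i)-\varphi_*}\le\bigl(1-(2\rho)^{-1/2}\bigr)^{i/2}\sqrt{2B}+16\rho\sqrt{\varepsilon'}.$$

In particular, all centres lie within $O(\sqrt{B/\mu})$ of $y_0$, so $B_c=O(\rho B)$. After $O(\sqrt\rho\,\Lambda_1)$ iterations we have a point $c$ with $\nu\|c-y_*\|^2\le\varepsilon/(25\rho)$.

Solve the auxiliary problem once more with this centre. Let $\widetilde x$ be the resulting point and put $d=\varphi_*-\varphi(\widetilde x)$. Adding a nonnegative term to $\mathcal L$ does not decrease its saddle value. Hence, for $t\in[0,1]$ and $y_t=y_*+t(y(\widetilde x)-y_*)$, convexity and (2.3) give

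$$\varphi_*-\varepsilon'\le\mathcal L(\widetilde x,y_t)+\frac\nu2\|y_t-c\|^2\le\varphi_*-td+2\rho t^2d+\nu\|c-y_*\|^2.$$

With $t=1/(4\rho)$ we obtain $d\le8\rho(\varepsilon'+\nu\|c-y_*\|^2)\le\varepsilon$. The point $\widetilde y$ is then found as in § 2.4.

Each auxiliary problem takes $O(n\Lambda_1)$ calls of the $h$- and $x$-oracles and $O((n+\sqrt{n\kappa_F/\rho})\Lambda_1)$ calls of the $y$-oracle. There are $O(\sqrt\rho\,\Lambda_1)$ such problems, and $n\sqrt\rho=\sqrt{\kappa_h}$. This gives the stated bounds. ∎

### 3.7. Known results used above

**Theorem 3** (Grünbaum's inequality for log-concave measures; see [17]). *For a probability measure with log-concave density, any half-space whose boundary passes through the centre of gravity has measure at least $1/e$.*

**Theorem 4** (the Khatri–Šidák inequality; see [18]). *If $X_1,X_2,\dots$ are centred and jointly Gaussian and $s_i>0$, then*

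$$\mathbb P(|X_i|\le s_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le s_i).$$

The countable case follows from the finite one by passing to the limit.

**Theorem 5** (see [19], Proposition 4). *Let $\Phi$ be $\mu'$-strongly convex with $\nu$-Lipschitz gradient, and let $\gamma=\mu'/\nu$. Put $c_0=w_0$ and*

$$w_i=c_{i-1}-\frac{\nabla\Phi(c_{i-1})+e_i}\nu,\qquad c_i=w_i+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(w_i-w_{i-1}).$$

*If $\|e_i\|\le\delta$ for all $i$, then*

$$\sqrt{\Phi(w_i)-\min\Phi}\le(1-\sqrt\gamma)^{i/2}\sqrt{2(\Phi(w_0)-\min\Phi)}+\frac{2\delta}{\sqrt\gamma}\sqrt{\frac2{\mu'}}.$$

This is the cited bound with the geometric series of errors summed.

## § 4. Conclusions

For problem (1.1), the dimension $n$ and the conditioning of the composite term $h$ contribute additively to the oracle complexity. The total number of calls is $\widetilde O(n+\sqrt{\kappa_h}+\sqrt{n\kappa_F})$, and $h$ need not be queried more often, in order of magnitude, than if it were minimized alone.

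For $\kappa_h\le n^2$, the number of gradients of $h$ is smaller than in [1] by a factor of order $n$ times a logarithm, and smaller than in [2] by a factor of order at least $\sqrt n$. Neither of the other two counts increases. For $\kappa_h\ge n^2$ and $\kappa_F\le\kappa_h/n$, the total number of calls improves on [2] by a factor of $\sqrt n$, up to logarithms.

Three limitations remain.

1. The term $\sqrt{n\kappa_F}$ is the same as in [2]. In particular, for prox-friendly $h$ our estimates have the same order as the estimates there.
2. For $\kappa_h>n^2$ we obtain the optimal number of calls of the $h$-oracle and the optimal number of calls of the $x$-oracle by different methods. We do not know whether one method can attain both.
3. The results concern oracle complexity only. The method uses exact integrals of log-concave functions, whereas Vaidya's method in [1] has iterations of polynomial cost. An efficient implementation is not claimed.
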